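# Optimal average partial effect estimation from arbitrary predictive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimation of the average partial effect requires the derivative of a regression function and the derivative of a conditional log-density. Machine learning methods are trained to predict, and need supply neither. We show that both derivatives can be recovered at the optimal rate, up to a logarithmic factor for the second, from arbitrary and possibly discontinuous estimates of the regression function and the conditional density. No model for the predictors is required, and neither the accuracy of the estimates nor the smoothness of the truth need be known.

This determines how well the average partial effect can be estimated from predictions. Suppose the two estimates have errors $n^{-\alpha}$ and $n^{-\beta}$, and the regression function and log-density have $s$ and $r$ derivatives in the predictor of interest alone. Up to a logarithmic factor, the minimax error is $n^{-1/2}+n^{-\kappa}$, where $\kappa=\alpha+\beta-\min(\alpha/s,\beta/r)$. One estimator attains this for all values of the four parameters, and it is efficient whenever $\kappa>1/2$. With two derivatives and equal errors, the threshold for root-$n$ inference is therefore $n^{-1/3}$ rather than $n^{-1/4}$. Our method lets each estimate evolve under a diffusion until its held-out loss has significantly increased, and then averages over the path.

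## 1. Introduction

Let $Y$ be a response, $X\in\mathbb R$ a predictor of interest and $Z$ a collection of further predictors. Write $f(x,z)=\mathbb E(Y\mid X=x,Z=z)$, and let primes denote differentiation in $x$. The average partial effect

$$\theta=\mathbb E f'(X,Z)$$

extends the coefficient of a partially linear model to regression functions with nonlinearities and interactions. Let $p(x\mid z)$ be the conditional density of $X$ given $Z$, and let $\rho=(\log p)'$ be its score. The efficient influence function for $\theta$ is (Newey and Stoker, 1993)

$$\psi=f'(X,Z)-\rho(X,Z)\{Y-f(X,Z)\}-\theta .$$

For a binary treatment, double machine learning (Chernozhukov et al., 2018) needs only a prediction of the response and a prediction of the treatment, each with error $o(n^{-1/4})$. The corresponding inputs here are an estimate $\tilde f$ of $f$ and an estimate $\tilde p$ of $p$. The influence function, however, involves their derivatives. A boosted tree ensemble or a conditional histogram may predict very well while having derivative zero almost everywhere. Such difficulties have prompted proposals to replace $\theta$ with other estimands (Vansteelandt and Dukes, 2022).

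Klyne and Shah (2023) treat the two derivatives separately. For $f'$, they convolve $\tilde f$ with a Gaussian kernel. Assuming a Lipschitz score and a bound on $f''$, they prove consistency for bandwidths in a window determined by the error of $\tilde f$. They also suggest a data-driven bandwidth, for which no guarantee is given. For $\rho$, they assume that $X$ given $Z$ follows a location–scale model, and leave theory beyond that model to future work. This leaves open the question behind their approach: how accurately can $\theta$ be estimated from predictive models alone, and can that accuracy be achieved without knowing how good those models are?

The second part is a real obstacle. If $\tilde f$ has error $\epsilon$ and $f$ has $s$ derivatives, the appropriate bandwidth is $\epsilon^{1/s}$. But $\epsilon$ cannot be estimated, because validation loss does not separate it from noise in the response. The method of Lepski (1991) needs a known bound on one of the two terms being balanced, and here both are unknown. In deterministic inverse problems, worst-case convergence without knowledge of the error level is impossible (Bakushinskii, 1984).

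Optimal derivative estimates are available for particular procedures, including kernel, spline, series and kernel ridge estimators (Stone, 1982; Rice, 1986; Wahba and Wang, 1990; Comte and Marie, 2021; Liu and Li, 2023). For gradient-penalised neural networks, arXiv:2612.34297 obtains the optimal rate at smoothness two and leaves higher smoothness open. Interpolation inequalities, as used in arXiv:2612.25527, apply when higher derivatives of the estimate are already controlled. Pfister and Bühlmann (2024) propose another way to extract derivatives from a fitted regression. Optimal score estimators are likewise specific constructions, with rates that deteriorate with the ambient dimension (Wibisono, Wu and Yang, 2024; Bonis, Pham Ngoc and Tran, 2026). Finally, in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), Jin and Syrgkanis (2025) show for weighted average derivatives that the product of the regression error and the Riesz representer error cannot be improved. For $\theta$, this takes an estimate of the score as given.

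### 1.1. Contributions and organisation of the paper

In Section 2 we answer the question above. We find the minimax rate for $\theta$, up to a logarithmic factor, in terms of the root mean squared error of $\tilde f$ and the Hellinger error of $\tilde p$. A single estimator attains it and is efficient above the root-$n$ threshold. We assume neither a location–scale model nor any regularity in $z$.

The result rests on two general reductions, from derivative estimation to regression and from score estimation to density estimation. In Section 3 we combine any regression estimate with any differentiable pilot function. The output predicts essentially as well as the former, and its derivative is essentially as accurate as that of the latter. Section 4 does the same for densities and scores. In Section 5 we construct optimal pilots from $\tilde f$ and $\tilde p$ themselves. A prediction error $\epsilon$ then becomes a derivative error $\epsilon^{1-1/s}$, for every learner and every $s>1$. To our knowledge, no such guarantee was previously available with $\epsilon$ and $s$ unknown. We also show that this adaptation is impossible when $p$ has less than one derivative.

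Several of our tools are borrowed. Smoothing a fitted regression and comparing validation losses is the idea of Klyne and Shah (2023). The entropy calculation of Section 4 is familiar from the analysis of Langevin algorithms (Vempala and Wibisono, 2019), where Balasubramanian et al. (2022) bound Fisher information by averaging over time. What we add is that stopping by validation removes the unknown initial error from such bounds. Our pilot selection combines flat-top kernels (Politis and Romano, 1999), the tournaments of Birgé (2006) and score matching (Cox, 1985; Hyvärinen, 2005). The lower bounds use mixtures over random signs, as in Robins et al. (2009).

We close with a discussion in Section 6. Proofs are in the appendix.

### 1.2. Notation and conditions

The variable $Z$ takes values in an arbitrary measurable space $\mathcal Z$. For functions of $(x,z)$, we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $\|\cdot\|_\infty$ for the supremum norm. For a sample of size $n$, the empirical mean and norm are $\mathbb P_n$ and $\|\cdot\|_n$. Convolutions act on $x$, and $\Phi_h=h^{-1}\Phi(\cdot/h)$. Put $\ell=\log p$ and

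$$\delta=n^{-1/2}\log^2 n .$$

The function $\tilde f$ and the conditional density $\tilde p$ are treated as fixed, as they are after conditioning on an independent training sample. Their errors are

$$\epsilon_f=\|\tilde f-f\|,\qquad \epsilon_p^2=\mathbb E\int\Big\{\sqrt{\tilde p(x\mid Z)}-\sqrt{p(x\mid Z)}\Big\}^2dx .$$

Fix $B\ge2$, which need not be known. We use the following conditions.

**(A1)** Each $p(\cdot\mid z)$ is positive and locally absolutely continuous, and $\|\rho\|\le B$.

**(A2)** Each $f(\cdot,z)$ is locally absolutely continuous, $\|f'\|\le B$, and $|f(x+u,z)-f(x,z)|\le B(1+|u|)$. Moreover $\|\tilde f-f\|_\infty\le B$ and $\mathbb E[\exp\{|Y-f(X,Z)|/B\}\mid X,Z]\le2$.

**(A3)** Each $p(\cdot\mid z)$ is positive and twice differentiable, $\|\rho'\|_\infty\le B$, and $\mathbb E|X|\le B$.

Under (A3), Theorem 4 of Klyne and Shah (2023) gives

$$\mathbb E(\rho^{2k}\mid Z)\le B^k(2k-1)!!\qquad(k=1,2,\dots). \tag{1}$$

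In particular, (A3) implies (A1).

For $s>0$ and $m=\lceil s\rceil-1$, let $\mathcal C^s$ be the set of functions $F$ satisfying $|F^{(m)}(x,z)-F^{(m)}(y,z)|\le B|x-y|^{s-m}$ for all $x,y,z$. A *test function* is a function $\chi$, locally absolutely continuous in $x$, with $\chi,\chi'\in L^2(P)$.

Constants $C$ depend only on $B$ and on the exponents appearing in the statement at hand. An event holds *with high probability* if its probability is at least $1-C/n$ for all $n\ge C$.

## 2. Average partial effect estimation

Divide $3n$ independent observations into three equal folds, and use them as follows.

1. On the first fold, select pilots $g$ and $G$ as in Section 5.
2. On the second, form $\hat f$ from $(\tilde f,g)$ as in Section 3, and $\hat\ell$ from $(\tilde p,G)$ as in Section 4. Set $\hat\rho=\hat\ell'$.
3. On the third, compute $\mathbb P_n\{\hat f'-\hat\rho\,(Y-\hat f)\}$.

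Let $\hat\theta$ be the average of the three estimates obtained by cycling the folds. Its only inputs are the data, $\tilde f$ and $\tilde p$. A fourth fold for training $\tilde f$ and $\tilde p$ may be included in the cycle.

### 2.1. Uniform asymptotic properties

For $s>1$, $r\ge2$ and $\alpha,\beta\in(0,1/2)$, let $\mathcal P_n$ be the set of distributions that satisfy (A2), (A3) and

$$f\in\mathcal C^s,\qquad \ell\in\mathcal C^r,\qquad \epsilon_f\le Bn^{-\alpha},\qquad\epsilon_p\le Bn^{-\beta}.$$

Define

$$\kappa=\alpha+\beta-\min(\alpha/s,\ \beta/r).$$

The symbols $O_{\mathcal P}$ and $o_{\mathcal P}$ denote bounds in probability that are uniform over $(\tilde f,\tilde p)$ and $P\in\mathcal P_n$.

**Theorem 1.** *For all $s,r,\alpha,\beta$ as above,*

$$\hat\theta-\theta=\frac1{3n}\sum_{i=1}^{3n}\psi(Y_i,X_i,Z_i)+O_{\mathcal P}(n^{-\kappa}\log n)+o_{\mathcal P}(n^{-1/2}).$$

*If $\kappa>1/2$, then $\hat\theta$ is efficient. In that case the Wald interval based on the empirical variance of its $3n$ summands has asymptotically exact coverage, uniformly over those $P\in\mathcal P_n$ with $\mathbb E\psi^2\ge1/B$.*

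The minimum in $\kappa$ arises because, with $e=\hat f-f$, the conditional bias has two expressions:

$$\langle\hat\rho-\rho,\ e\rangle=-\langle\hat\ell-\ell,\ e'+\rho e\rangle. \tag{2}$$

The derivative can thus be placed on whichever error is less harmed by it. To benefit without knowing which that is, we need $\hat f$ and $\hat\ell$ each to be accurate in value and in derivative simultaneously. Sections 3 and 4 provide this.

### 2.2. Lower bounds

Write $\varphi$ for the standard Gaussian density.

**Theorem 2.** *Let $\mathcal Z=[0,1]$, $\tilde f=1/2$ and $\tilde p=\varphi$. There exists $c>0$ such that, for all large $n$, every estimator $\check\theta$ based on $3n$ observations satisfies*

$$\sup_{P\in\mathcal P_n}\mathbb P\big\{|\check\theta-\theta|\ge c\,(n^{-1/2}+n^{-\kappa})\big\}\ge1/4 .$$

*In the same sense, every estimator of $f'$ has $L^2(P)$ error at least $cn^{-\alpha(1-1/s)}$, and every estimator of $\rho$ has $L^2(P)$ error at least $cn^{-\beta(1-1/r)}$. The estimators may depend on $s,r,\alpha,\beta$ and $B$.*

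Efficient estimation is therefore possible when $\kappa>1/2$, while for $\kappa<1/2$ no method can guarantee root-$n$ consistency. When $\alpha=\beta$, the threshold is

$$\alpha=\frac{1}{4-2/\max(s,r)} .$$

The case $s=r=2$ corresponds to the smoothness assumed by Klyne and Shah (2023), and gives $1/3$. Some further restriction, such as their location–scale model, is thus necessary for inference from predictions with errors near $n^{-1/4}$. No such restriction is needed for errors $n^{-\alpha}$ with $\alpha>1/3$. The threshold approaches $1/4$ as soon as either $f$ or $\ell$ is very smooth in $x$.

## 3. Resmoothing

Our two constructions share a stopping rule. Given a path of functions $(u_t)_{t\ge0}$ and a loss $\mathcal L$, let $T$ be the first $t\in\{1/n,2/n,\dots,n\}$ at which

$$\mathbb P_n\{\mathcal L(u_t)-\mathcal L(u_0)\}>\delta\|u_t-u_0\|_n+\delta^2 . \tag{3}$$

Set $T=n$ if there is no such $t$. The output is the path average

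$$\frac1T\int_0^Tu_t\,dt. \tag{4}$$

For regression, write $H_tv(x,z)=\mathbb E\,v(x+\sqrt{2t}\,W,z)$, where $W\sim N(0,1)$. Given a pilot $g$, take

$$u_t=g+H_t(\tilde f-g),\qquad\mathcal L(u)=(Y-u)^2,$$

and let $\hat f$ be the average (4). The path starts at $\tilde f$ and gradually replaces its fine structure with that of $g$.

The effect of the design is measured by

$$\Lambda(\epsilon)=\inf_{M>0}\big\{M\epsilon+3B\,\|\rho\,\mathbf 1\{|\rho|>M\}\|\big\}.$$

This bounds $\|\rho e\|$ whenever $\|e\|\le\epsilon$ and $\|e\|_\infty\le3B$. Under (A1) it tends to zero with $\epsilon$. Under (A3) it is $O(\epsilon\sqrt{\log(1/\epsilon)})$, by (1).

**Theorem 3.** *Assume (A1) and (A2). Let $g$ be locally absolutely continuous in $x$, with $\|g-f\|_\infty\le B$ and $\|g'-f'\|\le B$. Put $\bar\epsilon_f=\epsilon_f+4\delta$. With high probability,*

$$\|\hat f-f\|\le\bar\epsilon_f$$

*and, for every test function $\chi$,*

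$$\|\hat f'-f'\|^2\le\|g'-f'-\chi\|^2+2\bar\epsilon_f\|\chi'\|+\Lambda(\bar\epsilon_f)^2+\bar\epsilon_f^2/n. \tag{5}$$

Taking $\chi=0$ shows that $\hat f$ inherits the prediction error of $\tilde f$ and the derivative error of $g$, each with leading constant one.

To see why, let $e_t=u_t-f$. Integration by parts gives

$$\frac{d}{dt}\|e_t\|^2\le\|g'-f'\|^2+\|\rho e_t\|^2-\|e_t'\|^2 .$$

So long as the derivative of $u_t$ is appreciably worse than that of the pilot, the prediction error must fall. Once the prediction error has climbed back to its starting value, the derivative must have been good on average. Detecting this requires only a difference of prediction errors, which validation can estimate.

A fixed pilot already gives efficiency, with no smoothness beyond the square-integrability of the two derivatives appearing in $\psi$.

**Corollary 4.** *Fix $P$ and a sequence of estimates $\tilde f$ such that (A1) and (A2) hold and $\epsilon_f\to0$. Take $g=H_1\tilde f$. Then $\|\hat f'-f'\|\to0$ in probability. Suppose also that $\hat\rho$ is replaced by any independently trained $\tilde\rho$ with $(\epsilon_f+\delta)\|\tilde\rho-\rho\|=o(n^{-1/2})$. Then $\hat\theta$ is asymptotically linear with influence function $\psi$.*

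Klyne and Shah (2023) suggested that a Lipschitz score should not be necessary for efficiency, pointing to densities proportional to $\exp(-x^4)$. Corollary 4 confirms this for a data-driven resmoothing of an arbitrary consistent regression.

## 4. Score estimation

For densities we use a flow that preserves positivity. Let $q_0$ be $\tilde p$ clipped to the interval $[n^{-8},n]$. Given a pilot log-density $G$, which need not be normalised, let $q_t$ be, for each $z$, the bounded solution of

$$\partial_tq_t=q_t''-(G'q_t)'. \tag{6}$$

This is the evolution of $q_0$ under the Langevin diffusion with drift $G'$. For $G=0$ it is Gaussian smoothing. Apply (3) and (4) with

$$u_t=\log q_t,\qquad\mathcal L(u)=-u .$$

Call the result $\hat\ell$, and set $\hat\rho=\hat\ell'$.

**Theorem 5.** *Assume (A3). Let $G$ have three bounded derivatives in $x$, with $\|G\|_\infty\le B\log n$, $\|G'\|_\infty\le n$ and $\|G'-\rho\|\le B\log n$. Put $\bar\epsilon_p=(\epsilon_p+\delta)\log n$. With high probability,*

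$$\|\hat\ell-\ell\|\le C\bar\epsilon_p$$

*and, for every test function $\chi$,*

$$\|\hat\rho-\rho\|^2\le\|G'-\rho-\chi\|^2+C\bar\epsilon_p\|\chi'+\rho\chi\|+\delta^2. \tag{7}$$

With $\chi=0$, the score is as accurate as that of the pilot, up to $\delta$. With $G=0$ and $\chi=-\rho$, the moment bound (1) gives

$$\|\hat\rho-\rho\|^2\le C(\epsilon_p+\delta)\log n .$$

So for Lipschitz scores, it suffices to smooth any density estimate with a Gaussian kernel, stop by held-out likelihood, and average. By Theorem 2, the resulting rate is optimal up to the logarithm.

## 5. Choice of pilot

Fix an even Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\tilde F=\tilde f$ in the regression case and $\tilde F=\log q_0$ in the density case. The candidate pilots are

$$F_j=K_{h_j}*\tilde F,\qquad h_j=2^{-j},\qquad0\le j\le\tfrac12\log_2n .$$

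For $j<k$, put $V=F_k'-F_j'$ and

$$S=\begin{cases}\mathbb P_n\{(Y-F_k)V'\}&\text{in the regression case},\\ \mathbb P_n(F_k'V+V')&\text{in the density case}.\end{cases}$$

Integration by parts shows that $S$ is near zero when $F_k'$ is accurate, and near $\|V\|^2$ when $F_j'$ is accurate. Say that $k$ *beats* $j$ if

$$\|V\|_n\ge\delta/h_k\quad\text{and}\quad S\le\|V\|_n^2/2,$$

and that $j$ beats $k$ otherwise. Let $D_{jk}=D_{kj}=\|V\|_n+\delta/h_k$. Select an index $\hat\jmath$ minimising

$$j\mapsto\max\{D_{jk}:k\text{ beats }j\},$$

where an empty maximum is zero. The pilot, $g$ or $G$, is $F_{\hat\jmath}$.

**Theorem 6.** *Let the pilots be selected on one fold and the stopping times on another.*

*(a) Assume (A1), (A2), $f\in\mathcal C^s$ and $\|\rho\|_{2s}\le B$, where $s>1$. With high probability, $\|\hat f-f\|\le\epsilon_f+4\delta$ and*

$$\|\hat f'-f'\|+\|\rho(\hat f-f)\|\le C(\epsilon_f+\delta)^{1-1/s}.$$

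*(b) Assume (A3) and $\ell\in\mathcal C^r$, where $r\ge2$. With high probability, $\|\hat\ell-\ell\|\le C(\epsilon_p+\delta)\log n$ and*

$$\|\hat\rho-\rho\|\le C(\epsilon_p+\delta)^{1-1/r}\log n.$$

Neither bound involves the dimension of $Z$. Any improvement that a learner gains from sparsity, additivity or other structure therefore passes to the derivative. Without such structure, the classical exponents reappear. In total dimension $d$, the error $\epsilon_f=n^{-s/(2s+d)}$ gives the rate $n^{-(s-1)/(2s+d)}$ of Stone (1982). For $r=2$, the error $\epsilon_p=n^{-2/(d+4)}$ gives the squared error $n^{-2/(d+4)}$ of Wibisono, Wu and Yang (2024), up to logarithms.

Part (b) also yields the full score of a multivariate density, one coordinate at a time. Indeed, by the triangle and data processing inequalities, each full conditional of a joint density estimate has $\epsilon_p$ at most twice the joint Hellinger error.

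### 5.1. Regularity of the design

If $\epsilon_f$ and $s$ were known, part (a) would not require $p$ to be differentiable. It is adaptation that requires this.

For $\gamma\in(0,1]$, let $\mathcal Q_\gamma(s,\epsilon)$ be the set of pairs $(P,\tilde f)$, with $\mathcal Z=[0,1]$, that satisfy (A2) and

$$f\in\mathcal C^s,\qquad\epsilon_f\le\epsilon,\qquad p/\varphi\in\mathcal C^\gamma,\qquad1/2\le p/\varphi\le2 .$$

For $\gamma=1$, Theorem 6(a) gives the rate $(\epsilon+\delta)^{1-1/s}$ on all these classes simultaneously.

**Proposition 7.** *Let $\gamma<1$. On each class $\mathcal Q_\gamma(s,\epsilon)$, some estimator of $f'$ depending on $(s,\epsilon)$ has error at most $C(\epsilon+\delta)^{1-1/s}$. However, for large $n$, every estimator has error at least $cn^{-1/(8-4\gamma)}$, with probability at least $1/4$, at some member of*

$$\mathcal Q_\gamma(2,0)\cup\mathcal Q_\gamma(s,n^{-1/4}).$$

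*When $s>(2-\gamma)/(1-\gamma)$, this exceeds the rate $(\epsilon+\delta)^{1-1/s}$ of each of the two classes by a power of $n$.*

## 6. Discussion

The derivatives needed for inference on the average partial effect can be obtained from ordinary predictive models. Their cost, relative to the usual product of errors, is the factor $n^{\min(\alpha/s,\beta/r)}$. This cost is unavoidable, and not knowing the four exponents adds at most a logarithm to it. Theorem 1 also applies when $\tilde p$ comes from a misspecified or locally fitted location–scale model, since only its Hellinger error enters.

Several questions remain. Our upper and lower bounds differ by a factor $\log n$, so the boundary case $\kappa=1/2$ is undecided. Like Klyne and Shah (2023), we require conditional densities with full support and a bounded regression error. Finally, the threshold $\delta$ and the time grid were chosen to simplify the proofs. We have not studied numerical performance, and an implementation would call for less conservative choices.

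## Appendix A. Proofs for Section 2

The auxiliary Lemmas 9–12 are proved in Appendix E. Since no procedure uses $B$, any result may be applied with $B$ replaced by a larger constant.

### A.1. Proof of Theorem 1

Consider one ordering of the folds and condition on the first two. By (1), both parts of Theorem 6 apply, and we work on the event where their conclusions hold. Put

$$e=\hat f-f,\qquad A=e'+\rho e,\qquad L=\hat\ell-\ell,\qquad\xi=Y-f .$$

Then $\|e\|_\infty\le C$, and

$$\|e\|\le Cn^{-\alpha},\quad\|A\|\le Cn^{-\alpha+\alpha/s},\quad\|L\|\le Cn^{-\beta}\log n,\quad\|L'\|\le Cn^{-\beta+\beta/r}\log n .$$

Direct expansion gives

$$\hat f'-\hat\rho(Y-\hat f)-\theta-\psi=A+(\hat\rho-\rho)(e-\xi). \tag{8}$$

By Lemma 9, $\mathbb EA=0$ and $\langle L',e\rangle=-\langle L,A\rangle$, which is (2). Since $\mathbb E(\xi\mid X,Z)=0$, the mean of (8) has absolute value at most

$$\min(\|L'\|\|e\|,\ \|L\|\|A\|)\le Cn^{-\kappa}\log n .$$

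The $L^2$ norm of (8) is at most $\|A\|+C\|L'\|$, which tends to zero uniformly. By Chebyshev's inequality, the centred average of (8) over the third fold is $o_{\mathcal P}(n^{-1/2})$. Averaging over the three orderings proves the expansion.

For the coverage statement, (A2) and $\int K'=0$ give $\|K'*f\|_\infty\le C$. The Taylor bound (15) with $h=1$ then gives $\|f'\|_\infty\le C$. Together with (1) and (A2), this yields $\mathbb E\psi^4\le C$. The Berry–Esseen theorem therefore applies uniformly to the average of $\psi$, and the empirical variance of $\psi$ is uniformly consistent. By Markov's inequality, the empirical norm of (8) is $o_{\mathcal P}(1)$, so the empirical variance of the summands is also uniformly consistent. ∎

### A.2. Proof of Theorem 2

We use the following standard reduction. Suppose that the law of the sample under $P_0$ is within total variation distance $1/2$ of a mixture of its laws under distributions $P_\nu$. Suppose also that the target under every $P_\nu$ is at distance at least $2\tau$ from its value under $P_0$. Then every estimator has error at least $\tau$, with probability at least $1/4$, under $P_0$ or under some $P_\nu$.

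Throughout, $Z$ is uniform on $[0,1]$ and $Y$ is Bernoulli with mean $f(X,Z)$. Under $P_0$, let $f=1/2$ and $p=\varphi$, so that $\theta=0$.

Divide $[0,1]$ into $9n^2$ equal cells, and let $\nu(z)\in\{-1,1\}$ be constant on each cell. For $a,b\in[0,1/4]$ and $\omega\ge1$, put $c_\omega(x)=\cos\omega x-e^{-\omega^2/2}$, so that $\int c_\omega\varphi=0$. Define $P_\nu$ by

$$p_\nu=\varphi\,(1+\nu bc_\omega),\qquad f_\nu=\frac12+\frac{\nu a\sin\omega x}{1+\nu bc_\omega}.$$

*Indistinguishability.* The conditional density of $(X,Y)$ given $Z$ is

$$\tfrac12\varphi\,(1+\nu bc_\omega)+(2y-1)\,\nu a\,\varphi\sin\omega x .$$

Its average over $\nu=\pm1$ is $\varphi/2$, the conditional density under $P_0$. Draw the signs of the cells independently and uniformly. Given any $Z_1,\dots,Z_{3n}$ lying in distinct cells, the data then have the same law under the mixture as under $P_0$. The total variation distance is therefore at most $\binom{3n}2/(9n^2)\le1/2$.

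*Membership of $\mathcal P_n$.* On each cell, $f_\nu-1/2=a\Psi_1(\omega x)$ and $\log(p_\nu/\varphi)=b\Psi_2(\omega x)$. Here $\Psi_1$, $\Psi_2$ and their derivatives are bounded by constants depending only on the order of differentiation. Also $\epsilon_f\le2a$ and $\epsilon_p\le2b$. Since $(\log\varphi)''=-1$, $r\ge2$ and $B\ge2$, there is a small $c_0>0$ such that $P_\nu\in\mathcal P_n$ whenever

$$a\le c_0\min(n^{-\alpha},\omega^{-s}),\qquad b\le c_0\min(n^{-\beta},\omega^{-r}).$$

*Separation.* On each cell,

$$\int f_\nu'p_\nu\,dx=\nu a\omega e^{-\omega^2/2}+ab\omega\int\frac{\sin^2\omega x}{1+\nu bc_\omega}\,\varphi\,dx .$$

The last integral is at least $(1-e^{-2\omega^2})/3$. Take $a=c_0n^{-\alpha}$, $b=c_0n^{-\beta}$ and $\omega=n^{\min(\alpha/s,\beta/r)}$. Then $e^{-\omega^2/2}=o(b)$. So for large $n$, every $P_\nu$ has $\theta\ge ab\omega/4=c_0^2n^{-\kappa}/4$.

For the parametric term, compare $P_0$ with the single distribution having $p=\varphi$ and $f=1/2+c_0n^{-1/2}\sin x$. It belongs to $\mathcal P_n$ and has $\theta=c_0e^{-1/2}n^{-1/2}$. The Kullback–Leibler divergence between the laws of the sample is at most $12c_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. This proves the first assertion.

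For $f'$, take $b=0$, $a=c_0n^{-\alpha}$ and $\omega=n^{\alpha/s}$. The separation in $L^2(P_0)$ is then at least $a\omega/2$. For $\rho$, take $a=0$, $b=c_0n^{-\beta}$ and $\omega=n^{\beta/r}$, which gives separation at least $b\omega/4$. The $L^2(P_\nu)$ and $L^2(P_0)$ norms agree to within a factor of two, so the remaining assertions follow. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3

Write

$$v_t=H_t(\tilde f-g),\qquad e_t=u_t-f,\qquad\zeta=g'-f',\qquad R(t)=\|e_t\|^2 .$$

We have $\|e_t\|_\infty\le3B$. For $t>0$ we have $\partial_tv_t=v_t''$, $\|v_t'\|_\infty\le Ct^{-1/2}$ and $\|v_t''\|_\infty\le C/t$. As $t\downarrow0$, $v_t\to v_0$ at Lebesgue points. Hence $R$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Since $t^{-1/2}$ is integrable at zero, $\hat f$ is locally absolutely continuous and $\hat f'-f'=T^{-1}\int_0^Te_t'\,dt$.

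*The differential inequality.* Put $A_t=e_t'+\rho e_t$. Using Lemma 9 and $v_t'=e_t'-\zeta$,

$$\begin{aligned}\frac{dR}{dt}&=2\langle e_t,v_t''\rangle=-2\langle A_t,e_t'-\zeta\rangle\\&=\|\rho e_t\|^2-\|e_t'\|^2-\|A_t\|^2+2\langle A_t,\zeta\rangle .\end{aligned}$$

For a test function $\chi$, Lemma 9 also gives

$$2\langle A_t,\zeta\rangle=2\langle A_t,\zeta-\chi\rangle-2\langle e_t,\chi'\rangle\le\|A_t\|^2+\|\zeta-\chi\|^2+2\|e_t\|\|\chi'\| .$$

Therefore

$$\frac{dR}{dt}+\|e_t'\|^2\le\|\zeta-\chi\|^2+2\|e_t\|\|\chi'\|+\|\rho e_t\|^2. \tag{9}$$

*Prediction error.* Work on the event of Lemma 11. At each grid point $t<T$,

$$(\|e_t\|-\epsilon_f-2\delta)(\|e_t\|+\epsilon_f)\le3\delta^2,$$

which forces $\|e_t\|\le\epsilon_f+3\delta$. Taking $\chi=0$ in (9) gives $dR/dt\le C$. So $R$ exceeds its value at the preceding grid point by at most $C/n$, which is less than $\delta^2$ for large $n$. Thus $\|e_t\|\le\bar\epsilon_f$ on all of $[0,T]$, and $\|\hat f-f\|\le\bar\epsilon_f$ by convexity.

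*Derivative error.* Average (9) over $[0,T]$ and apply Jensen's inequality:

$$\|\hat f'-f'\|^2\le\frac{R(0)-R(T)}T+\|\zeta-\chi\|^2+2\bar\epsilon_f\|\chi'\|+\Lambda(\bar\epsilon_f)^2 .$$

By Lemma 11, either the first term is nonpositive, or $T=n$ and it is at most $\epsilon_f^2/n$. ∎

### B.2. Proof of Corollary 4

By (A2), $|\tilde f(x+u,z)-\tilde f(x,z)|\le B(3+|u|)$. Hence $g-f$, $g'$ and $g''$ are bounded by $C$. For a test function $\chi_0$, apply (5) with $\chi=g'-\chi_0$:

$$\|\hat f'-f'\|^2\le\|f'-\chi_0\|^2+2\bar\epsilon_f(C+\|\chi_0'\|)+\Lambda(\bar\epsilon_f)^2+\bar\epsilon_f^2/n .$$

Linear combinations of products $a(x)\mathbf 1\{z\in E\}$, with $a$ smooth and compactly supported and $E$ measurable, are test functions and are dense in $L^2(P)$. Letting $n\to\infty$ and then $\chi_0\to f'$ proves consistency of $\hat f'$.

In the notation of (8), it follows that $\|A\|\le\|e'\|+\Lambda(\bar\epsilon_f)\to0$ in probability. With $\tilde\rho$ in place of $\hat\rho$, the mean of (8) is at most $\bar\epsilon_f\|\tilde\rho-\rho\|=o(n^{-1/2})$ in absolute value. Its $L^2$ norm tends to zero, since the hypothesis implies $\|\tilde\rho-\rho\|\to0$. Chebyshev's inequality completes the proof as in Section A.1. ∎

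## Appendix C. Proofs for Section 4

### C.1. Properties of the flow

Fix $z$. Let $U_t^x$ solve $dU_t=G'(U_t,z)\,dt+\sqrt2\,dW_t$ with $U_0=x$, where $(W_t)$ is a standard Brownian motion. Put $w_0=e^{-G}q_0$ and $w_t(x)=\mathbb Ew_0(U_t^x)$.

We use standard facts about a diffusion whose drift is bounded with two bounded derivatives (see Friedman, 1964, Chapters 1 and 9).

- For $t>0$, $w_t$ is a classical solution of $\partial_tw=w''+G'w'$.
- For $k=1,2$, $\|w_t^{(k)}\|_\infty\le C'(1+t^{-k/2})$.
- As $t\downarrow0$, $\|w_t-H_tw_0\|_\infty\to0$.

The constant $C'$ depends only on the supremum norms of $w_0,G',G''$ and $G'''$. It may depend on $n$, and is used only to justify differentiation under integrals.

The solution of (6) is $q_t=e^Gw_t$. The diffusion is reversible with respect to $e^Gdx$, so also $q_t(x)=\int q_0(y)k_t(y,x)\,dy$, where $k_t$ is its transition density.

Since $w_t$ is an average of values of $w_0$,

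$$\|u_t\|_\infty\le C\log n. \tag{10}$$

Moreover, $q_0\le\tilde p+n^{-8}$ and $|U_t^y-y|\le nt+\sqrt2|W_t|$. So for $t\le n$,

$$\int_{-n^4}^{n^4}q_t\,dx\le1+n^{-8}\int\mathbb P(|U_t^y|\le n^4)\,dy\le1+Cn^{-4}. \tag{11}$$

Write $e_t=u_t-\ell$ and $R(t)=-\mathbb Ee_t$.

**Lemma 8.** *Under the conditions of Theorem 5, $\|\ell\|_4\le C$. For large $n$ and $0\le t\le n$,*

$$\|e_t\|^2\le C\log n\,\{R(t)+C/n\},\qquad R(0)\le C\bar\epsilon_p^{\,2}/\log n. \tag{12}$$

*In particular, $\|\log q_0-\ell\|\le C\bar\epsilon_p$.*

*Proof.* By (1), $p(x\mid z)\le\int|p'(y\mid z)|\,dy\le\sqrt B$. For $a,M>0$,

$$\mathbb P\{p(X\mid Z)<a\}\le2Ma+B/M,$$

and optimising over $M$ gives the bound $C\sqrt a$. Hence $\|\ell\|_4\le C$.

The set $\mathcal G=\{|x|\le n^4,\ p\ge n^{-8}\}$ consequently has $\mathbb P(\mathcal G^c)\le Cn^{-4}$. By (10), $\|e_t\|_4\le C\log n$, and $|e_t|\le C\log n$ on $\mathcal G$. The Cauchy–Schwarz inequality gives

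$$\mathbb E\{(1+e_t^2)\mathbf 1_{\mathcal G^c}\}\le C/n. \tag{13}$$

By (11), $\mathbb E\{\exp(e_t)\mathbf 1_{\mathcal G}\}\le1+C/n$. Since $\exp(y)-1-y\ge y^2/(2+|y|)$ for all real $y$,

$$\frac{\mathbb E(e_t^2\mathbf 1_{\mathcal G})}{C\log n}\le\mathbb E\big[\{\exp(e_t)-1-e_t\}\mathbf 1_{\mathcal G}\big]\le R(t)+C/n .$$

Together with (13), this is the first bound in (12).

For the second, use the elementary inequality

$$-y\le2\{1-\exp(y/2)\}+C(1+|y|)\{\exp(y/2)-1\}^2 .$$

Applying it with $y=e_0$ on $\mathcal G$ gives

$$R(0)\le2-2\,\mathbb E\int_{\mathcal G}\sqrt{pq_0}\,dx+C\log n\ \mathbb E\int_{\mathcal G}(\sqrt{q_0}-\sqrt p)^2dx+C/n .$$

On $\mathcal G$ we have $p\in[n^{-8},n]$, so clipping moves $\tilde p$ towards $p$. The last expectation is therefore at most $\epsilon_p^2$.

Where $\tilde p\le n$, we have $q_0\ge\tilde p$. Where $\tilde p>n$, we have $\tilde p\ge4p$, and hence $\sqrt{p\tilde p}\le2(\sqrt{\tilde p}-\sqrt p)^2$. Using Cauchy–Schwarz on $\mathcal G^c$, we obtain

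$$\mathbb E\int_{\mathcal G}\sqrt{pq_0}\,dx\ge\mathbb E\int\sqrt{p\tilde p}\,dx-2\epsilon_p^2-\mathbb P(\mathcal G^c)^{1/2}\ge1-\tfrac52\epsilon_p^2-C/n .$$

Thus $R(0)\le C(\epsilon_p^2\log n+1/n)$, which gives the second bound. ∎

### C.2. Proof of Theorem 5

*The differential inequality.* Put $v_t=\log w_t$ and $\zeta=G'-\rho$. Then $\partial_tu_t=v_t''+v_t'u_t'$ and $v_t'=e_t'-\zeta$. By (10) and almost everywhere convergence, $R$ is continuous at zero. For $t>0$, Lemma 9 gives $\mathbb Ev_t''=-\langle\rho,v_t'\rangle$, so

$$\frac{dR}{dt}=-\langle v_t',u_t'-\rho\rangle=-\|e_t'\|^2+\langle\zeta,e_t'\rangle .$$

Let $\chi$ be a test function. Since $e_t,\rho\in L^4(P)$ and $e_t'\in L^2(P)$, Lemma 9 applies to $\chi e_t$. It gives $\langle\chi,e_t'\rangle=-\mathbb E\{(\chi'+\rho\chi)e_t\}$. Hence

$$2\frac{dR}{dt}+\|e_t'\|^2\le\|\zeta-\chi\|^2+2\|e_t\|\,\|\chi'+\rho\chi\| . \tag{14}$$

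*Log-density error.* Work on the event of Lemma 11, and recall that $\delta\log n\le\bar\epsilon_p$. At a grid point $t<T$, that lemma and (12) give

$$\|e_t\|^2\le C\bar\epsilon_p^{\,2}+C\bar\epsilon_p\|e_t\|,$$

so $\|e_t\|\le C\bar\epsilon_p$. Substituting this back into Lemma 11 gives $R(t)\le C\bar\epsilon_p^{\,2}/\log n$.

By (14) with $\chi=0$, $R$ exceeds its value at the preceding grid point by at most $\|\zeta\|^2/n\le\delta^2$. So $R(t)\le C\bar\epsilon_p^{\,2}/\log n$ on all of $[0,T]$. By (12), $\|e_t\|\le C\bar\epsilon_p$ there too. Averaging gives $\|\hat\ell-\ell\|\le C\bar\epsilon_p$.

*Score error.* The bound on $w_t'$ gives $\hat\rho-\rho=T^{-1}\int_0^Te_t'\,dt$. Averaging (14) and applying Jensen's inequality yields (7), with $2\{R(0)-R(T)\}/T$ in place of $\delta^2$. By Lemma 11, this term is nonpositive unless $T=n$. In that case (12) gives $R(0)\le C\log n$ and $R(T)\ge-C/n$, so the term is at most $Cn^{-1}\log n\le\delta^2$. ∎

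## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 6

We treat the two cases together. In the regression case, let $(F,\epsilon,\lambda)=(f,\epsilon_f,1)$. In the density case, let $(F,\epsilon,\lambda)=(\ell,\epsilon_p,\log n)$ and write $s$ for $r$.

*Step 1: errors of the candidates.* The kernel $K$ integrates to one and all its higher moments vanish, so convolution with $K_h$ reproduces polynomials. Taylor's theorem gives

$$\|K_h*F-F\|_\infty+h\|(K_h)'*F-F'\|_\infty\le Ch^s. \tag{15}$$

In both cases $\|\tilde F-F\|\le C\lambda(\epsilon+\delta)$; for densities this is Lemma 8 with $G=0$. In the regression case, $\tilde F-F$ is bounded by $B$. In the density case,

$$\|(\tilde F-F)(X+u,Z)\|_4\le8\log n+\|\ell\|_4+|u|\|\rho\|_4+Bu^2/2\le C\lambda(1+u^2).$$

Apply Lemma 12 to $\tilde F-F$ with $\Phi=K$ and with $\Phi=K'$, and combine with (15):

$$\|F_j-F\|+h_j\|F_j'-F'\|\le C\lambda(\epsilon+\delta+h_j^s). \tag{16}$$

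Let $m$ be the smallest index with $h_m^s\le\epsilon+\delta$. It exists because the smallest bandwidth is below $\delta$. As $\epsilon\le C$, we also have $\epsilon+\delta\le Ch_m^s$.

Put $\mu_k=\rho(F_k-f)$ in the regression case, and $\mu_k=0$ in the density case. In the regression case, (A2) gives $\|F_k-f\|_\infty\le C$. So for $k\ge m$, by (16) and $\|\rho\|_{2s}\le B$,

$$\|\mu_k\|\le\|F_k-f\|/h_m+C\|\rho\mathbf 1\{|\rho|>1/h_m\}\|\le Ch_m^{s-1}.$$

We may therefore choose $\tau=C\lambda h_m^{s-1}$ such that

$$\|F_m'-F'\|\le\tau,\qquad\delta/h_m\le\tau,\qquad\max_{k\ge m}\|\mu_k\|\le\tau. \tag{17}$$

*Step 2: the comparisons.* Fix $j<k$. By Lemma 9,

$$\mathbb ES=\langle F_k'-F'+\mu_k,\ V\rangle. \tag{18}$$

The conditions on the Fourier transform of $K$ imply that $K_{h_k/2}*K_{h_i}=K_{h_i}$ for $i\le k$. Hence

$$V=(K_{h_k/2})'*(F_k-F_j),\qquad V'=(K_{h_k/2})'*V .$$

As $\|F_k-F_j\|_\infty\le C\lambda$, these identities and Lemma 12 give

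$$\|V\|_\infty\le C\lambda/h_k,\qquad\|V'\|_\infty\le C\lambda/h_k^2,\qquad\|V'\|\le C(\|V\|+\lambda h_k^{s-1})/h_k .$$

In the density case we also have $\|F_k'\|_\infty\le C\lambda/h_k$.

Let $\eta_k=\lambda\sqrt{(\log n)/n}\,/h_k$, so that $\eta_k\le(\log n)^{-1/2}\delta/h_k$. Apply Lemma 10 to each term of $S$, with a union bound over pairs. With high probability,

$$\big|\|V\|_n-\|V\|\big|\le C\eta_k\quad\text{for all }j<k, \tag{19}$$

and

$$|S-\mathbb ES|\le C\eta_k(\|V\|+\tau+\eta_k)\quad\text{for all }j<k\text{ with }k\ge m .$$

Consequently, whenever $k\ge m$ and $\|V\|_n\ge\delta/h_k$,

$$\|V\|_n=\{1+o(1)\}\|V\|,\qquad|S-\mathbb ES|\le o(1)\,\|V\|(\|V\|+\tau). \tag{20}$$

Each $o(1)$ is bounded in absolute value by $C(\log n)^{-1/2}$.

*Step 3: any index $i$ that beats $m$ has $D_{im}\le10\tau$.* Suppose first that $k>m$ beats $m$. Then (20) applies. Since $F_k'-F'=V+(F_m'-F')$, (17) and (18) give

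$$\mathbb ES\ge\|V\|^2-2\tau\|V\| .$$

As $S\le\|V\|_n^2/2$, it follows that $\{1/2-o(1)\}\|V\|\le\{2+o(1)\}\tau$. Thus $\|V\|_n\le5\tau$ for large $n$, and $D_{mk}\le2\|V\|_n\le10\tau$.

Suppose next that $j<m$ beats $m$. If $\|V\|_n<\delta/h_m$, then $D_{jm}\le2\tau$. Otherwise (20) applies and $S>\|V\|_n^2/2$, while (17) and (18) give $\mathbb ES\le2\tau\|V\|$. Again $\|V\|_n\le5\tau$ and $D_{jm}\le10\tau$.

*Step 4: conclusion.* By Step 3, the selection criterion is at most $10\tau$ at $m$, and hence also at $\hat\jmath$. If $\hat\jmath\ne m$, one of the two beats the other, so $D_{\hat\jmath m}\le10\tau$. By (19), $\|F_{\hat\jmath}'-F_m'\|\le D_{\hat\jmath m}$ for large $n$. Therefore

$$\|F_{\hat\jmath}'-F'\|\le11\tau\le C\lambda(\epsilon+\delta)^{1-1/s}.$$

Now condition on the first fold. In the regression case, the pilot satisfies the conditions of Theorem 3 with an enlarged $B$. Taking $M=\bar\epsilon_f^{-1/s}$ shows that $\Lambda(\bar\epsilon_f)\le C\bar\epsilon_f^{\,1-1/s}$. Part (a) follows from (5) with $\chi=0$ and the bound $\|\rho(\hat f-f)\|\le\Lambda(\bar\epsilon_f)$.

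In the density case, every derivative of $G$ is bounded, $\|G\|_\infty\le C\log n$ and $\|G'\|_\infty\le C\sqrt n\log n\le n$. Part (b) follows from Theorem 5 with $\chi=0$. ∎

### D.2. Proof of Proposition 7

On $\mathcal Q_\gamma(s,\epsilon)$, the $L^2(P)$ norm is equivalent to the norm obtained by replacing $p$ with $\varphi$. So (16) continues to hold. The candidate $F_m'$, with $m$ chosen from $(s,\epsilon)$, has the asserted error.

For the lower bound, use the cells, signs and Bernoulli responses of Section A.2. For a small $c_0>0$, set

$$a=c_0n^{-1/4},\qquad\omega=n^{1/(8-4\gamma)},\qquad b=c_0\omega^{-\gamma},\qquad\tilde f=\tfrac12+ab\,c_\omega .$$

Under $P_0$, let $p=\varphi$ and $f=\tilde f$. Since $ab\omega^2=c_0^2$, the pair $(P_0,\tilde f)$ lies in $\mathcal Q_\gamma(2,0)$.

Under $P_\nu$, let $p_\nu=\varphi(1+\nu bc_\omega)$ and $f_\nu=1/2+\nu a$. Then $b\omega^\gamma=c_0$, $f_\nu'=0$ and $\epsilon_f\le2a$. So $(P_\nu,\tilde f)$ lies in $\mathcal Q_\gamma(s,n^{-1/4})$.

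The averages of $p_\nu$ and $p_\nu f_\nu$ over $\nu=\pm1$ are $\varphi$ and $\varphi\tilde f$. As in Section A.2, the mixture is therefore within total variation distance $1/2$ of the law of the sample under $P_0$. The derivatives are separated by at least $ab\omega/2=c_0^2/(2\omega)$, which proves the lower bound.

The rates for the two classes are of order $n^{-1/4}\log n$ and $n^{-(1-1/s)/4}$. The first is smaller than $1/\omega$ by a power of $n$ because $\gamma<1$. The same is true of the second when $1-1/s>1/(2-\gamma)$, which is the stated condition on $s$. ∎

## Appendix E. Auxiliary lemmas

**Lemma 9.** *Assume (A1). If $v$ is locally absolutely continuous in $x$ and $v,v',\rho v\in L^1(P)$, then $\mathbb E(v'+\rho v)=0$. In particular, if $e$ and $\chi$ are test functions and $e$ is bounded, then $\langle e'+\rho e,\chi\rangle=-\langle e,\chi'\rangle$.*

*Proof.* For almost every $z$, both $vp$ and its derivative $(v'+\rho v)p$ are Lebesgue integrable. The derivative therefore integrates to zero. For the second statement, take $v=e\chi$. ∎

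**Lemma 10.** *Let $V$ be a function of $(X,Z)$ with $\|V\|_\infty\le b$, and suppose that $\mathbb E\{\exp(|\xi|/a)\mid X,Z\}\le2$. Put $\eta=\sqrt{(\log n)/n}$. With probability at least $1-n^{-4}$,*

$$|\mathbb P_n(\xi V)-\mathbb E(\xi V)|\le Ca\eta(\|V\|+b\eta),\qquad\big|\|V\|_n-\|V\|\big|\le Cb\eta .$$

*Proof.* For $k\ge2$ we have $\mathbb E|\xi V|^k\le2\,k!\,a^kb^{k-2}\|V\|^2$. The first bound is then Bernstein's inequality. Applying it with $\xi=V$ gives $|\|V\|_n^2-\|V\|^2|\le Cb\eta(\|V\|+b\eta)$, which implies the second. ∎

**Lemma 11.** *In the setting of Theorem 3 or Theorem 5, define $e_t$ and $R$ as in the corresponding proof. With high probability, both of the following hold.*

*(i) Either $R(T)\ge R(0)$ or $T=n$.*

*(ii) For every $t\in\{0,1/n,2/n,\dots\}$ with $t<T$,*

$$R(t)\le R(0)+2\delta(\|e_t\|+\|e_0\|)+3\delta^2 .$$

*Proof.* Put $V=u_t-u_0$, so that $\|V\|_\infty\le C\log n$. Then $\mathcal L(u_t)-\mathcal L(u_0)=\xi V$, with $\xi=e_t+e_0-2(Y-f)$ in the regression case and $\xi=-1$ in the density case. In both cases $\mathbb E(\xi V)=R(t)-R(0)$, and Lemma 10 applies with $a=C$.

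Take a union bound over the $n^2$ grid points. Since $\eta\log n=o(\delta)$, with high probability every grid point satisfies

$$|\mathbb P_n(\xi V)-\mathbb E(\xi V)|\le\delta\|V\|_n+\delta^2,\qquad\|V\|_n\le\|V\|+\delta/2 .$$

If (3) holds at $t$, then $R(t)\ge R(0)$, which proves (i). If it fails, then

$$R(t)-R(0)\le2\delta\|V\|_n+2\delta^2\le2\delta\|V\|+3\delta^2 .$$

As $\|V\|\le\|e_t\|+\|e_0\|$, this proves (ii). ∎

**Lemma 12.** *Assume (A1). Let $\Phi$ be a fixed Schwartz function, $s\ge1$ and $0<h\le1$. If $\|\rho\|_{2s}\le B$, then*

$$\|\Phi_h*v\|\le C(\|v\|+\|v\|_\infty h^s).$$

*If $\|\rho\|_{4s}\le B$ and $\|v(X+u,Z)\|_4\le a(1+u^2)$ for all $u$, the same bound holds with $a$ in place of $\|v\|_\infty$.*

*Proof.* Let $\Omega_u=\{p(X+u\mid Z)<p(X\mid Z)/4\}$. A change of variables on the complement of $\Omega_u$ gives

$$\|v(X+u,Z)\|\le2\|v\|+\|v(X+u,Z)\mathbf 1_{\Omega_u}\| . \tag{21}$$

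For $q\ge1$, put $w=p^{1/q}$. On $\Omega_u$ we have $w(x)-w(x+u)\ge(1-4^{-1/q})w(x)$. Hence, with $C_q=(1-4^{-1/q})^{-q}$,

$$\mathbb P(\Omega_u)\le C_q\,\mathbb E\int|w(x+u)-w(x)|^qdx\le C_q|u|^q\,\mathbb E\int|w'|^qdx\le C_q|u|^q\|\rho\|_q^q .$$

Taking $q=2s$ bounds the last term of (21) by $C\|v\|_\infty|u|^s$. Taking $q=4s$ and applying Cauchy–Schwarz bounds it by $Ca(1+u^2)|u|^s$. Both claims now follow from Minkowski's inequality,

$$\|\Phi_h*v\|\le\int|\Phi(y)|\,\|v(X-hy,Z)\|\,dy .\qquad∎$$
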